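\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\pb}{STSWSN-PC}
\newcommand{\NP}{\textbf{NP}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the NP-Hardness of Sub-Tree Scheduling for Wireless Sensor Networks with Partial Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sub-tree scheduling for wireless sensor networks with partial coverage, each of $s$ time slots has its own weights on the edges of a graph and receives a non-empty tree. The trees must partition the vertices and have minimum total weight. Barbato and Bianchessi proved, by two reductions from the Steiner tree problem, that this is \NP-hard when $s$ is part of the input and for every fixed $s\ge 2$. This note obtains both results from one short reduction from satisfiability. The proof uses only the weights $0$ and $1$, applies to complete bipartite graphs, and excludes every polynomial-time approximation ratio unless $\mathbf P=\NP$. A separate argument shows that, when $s$ is part of the input, the problem is \NP-hard even on paths.
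\end{abstract}

\section{Introduction}
The sensors of a wireless network have limited energy, and letting them work in shifts is a natural way to share the load. In the \emph{sub-tree scheduling for wireless sensor networks with partial coverage} (\pb{}) of \citet{adasme}, every sensor works exactly one shift, and the sensors of a shift communicate along a tree.

Formally, an instance consists of an undirected graph $G=(V,E)$, a number $s$ of time slots with $1\le s\le |V|$, and a weight vector $w^j\in\mathbb R_+^E$ for each slot $j$. A \emph{solution} is a sequence $T_1,T_2,\dots,T_s$ of non-empty trees of $G$ whose vertex sets partition $V$. Its \emph{value}, to be minimized, is $\sum_{j=1}^s w^j(T_j)$. A tree may consist of a single vertex, in which case it has weight $0$ in every slot.

The case $s=1$ is the minimum spanning tree problem. For general instances, exact enumerative algorithms were developed by \citet{adasme} and \citet{bianchessi}. The complexity was settled by \citet{bb}, who showed that the \pb{} is \NP-hard when $s$ is part of the input, even on chordal bipartite graphs, and that it is \NP-hard for every fixed $s\ge2$.\footnote{Our comparisons are with their arXiv note. The data set of \citet{bbdata} refers to a further manuscript, which we have not seen.} They give two reductions from the cardinality Steiner tree problem. Both force the terminals into the first slot by means of heavy pendant edges and a comparison with an auxiliary solution. The first then pads a Steiner tree to a prescribed size, and the second treats spanning and non-spanning Steiner trees separately. The chordal bipartite case also relies on a theorem of \citet{mb}.

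Our aim is a proof that needs none of these steps. We only ask whether a solution of value $0$ exists, so there are no weights to add up or compare. We also provide $s$ vertices no two of which can share a tree of weight $0$, which lets us treat all $s\ge2$ at once. The way we encode a formula has precedents. The closest is due to \citet{zs}, who reduce 3-SAT to a spanning forest problem with two weight functions and \emph{prescribed} roots. They already use a ``true'' root, a ``false'' root, and clause vertices whose edges are cheaper in one of the trees; their weights grow with the formula and are compared with a threshold. Making two disjoint connected subgraphs meet given sets, through vertices adjacent to those sets, is a device found in \citet{bv} and \citet{hpw}.

Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:paths} is a supplement: it shows that the \pb{} is \NP-hard on paths when $s$ is part of the input, which answers a question of \citet{bb}.

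\section{NP-hardness whether or not the number of time slots is fixed}\label{sec:main}
An instance of the \emph{satisfiability problem} (SAT) is a formula $\varphi$ made of $m\ge1$ clauses over $n$ variables, each clause being a non-empty set of literals. Deciding whether some truth assignment makes at least one literal of every clause true is \NP-complete \citep{cook}. We use no other result.

Given $\varphi$ and any integer $s\ge2$, we define an instance $I$ of the \pb{} with $s$ slots. Its graph $G$ has a vertex for each of the $2n$ literals, together with the following \emph{labelled} vertices (see Figure~\ref{fig:example}):
\begin{itemize}
\item for each $j=1,2,\dots,s$, a \emph{root} $r_j$ with label $j$, adjacent to all literals;
\item for each clause $C$, a vertex $u_C$ with label $1$, adjacent to the literals of $C$;
\item for each variable $x$, a vertex $v_x$ with label $2$, adjacent to $x$ and $\bar x$.
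\end{itemize}
There are no other edges, so every edge $e$ has exactly one labelled endpoint. For $j=1,2,\dots,s$ we set
\begin{equation}\label{eq:w}
w^j_e=\begin{cases}0&\text{if the labelled endpoint of $e$ has label $j$,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}
The construction takes time polynomial in $s$ and the size of $\varphi$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[lit/.style={circle,draw,minimum size=7mm,inner sep=0pt},
lab/.style={rectangle,draw,minimum size=7mm,inner sep=2pt}]
\node[lit] (x) at (0,0) {$x$};
\node[lit] (nx) at (2,0) {$\bar x$};
\node[lit] (y) at (4,0) {$y$};
\node[lit] (ny) at (6,0) {$\bar y$};
\node[lab] (uc) at (0.5,1.8) {$u_C$};
\node[lab] (r1) at (3,1.8) {$r_1$};
\node[lab] (ud) at (5.5,1.8) {$u_D$};
\node[lab] (vx) at (0.5,-1.8) {$v_x$};
\node[lab] (r2) at (3,-1.8) {$r_2$};
\node[lab] (vy) at (5.5,-1.8) {$v_y$};
\node[lab] (r3) at (8,-1.8) {$r_3$};
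\foreach \p in {r1,r2,r3}{\foreach \q in {x,nx,y,ny}{\draw[gray!45] (\p)--(\q);}}
\draw[gray!45] (uc)--(y) (ud)--(nx) (vx)--(x) (vy)--(ny);
\draw[very thick] (uc)--(x) (r1)--(x) (r1)--(ny) (ud)--(ny);
\draw[very thick,dashed] (vx)--(nx) (r2)--(nx) (r2)--(y) (vy)--(y);
\end{tikzpicture}
\caption{The graph $G$ for $s=3$ and the clauses $C=\{x,y\}$ and $D=\{\bar x,\bar y\}$. Labelled vertices are squares. Taking $x$ true and $y$ false gives $T_1$ (bold), $T_2$ (dashed) and $T_3=\{r_3\}$.}\label{fig:example}
\end{figure}

\begin{lemma}\label{lem:roots}
In a solution to $I$ of value $0$, every labelled vertex lies in the same tree as the root with its label.
\end{lemma}
\begin{proof}
If $T_j$ has more than one vertex, each of its labelled vertices is an endpoint of an edge of $T_j$, and so has label $j$ by~\eqref{eq:w}. Hence no tree contains two different labels. There are $s$ labels and only $s$ trees, so each label occurs in exactly one tree.
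\end{proof}

\begin{proposition}\label{prop:main}
The formula $\varphi$ is satisfiable if and only if $I$ has a solution of value $0$. Consequently, the \pb{} is \NP-hard for every fixed $s\ge2$, and also when $s$ is part of the input.
\end{proposition}
\begin{proof}
Take a solution of value $0$. By Lemma~\ref{lem:roots}, the tree containing $r_1$ contains every $u_C$. Being connected, it contains a neighbour of $u_C$, that is, a literal of $C$. Likewise the tree containing $r_2$ contains every $v_x$, and hence $x$ or $\bar x$. By~\eqref{eq:w} these two trees are $T_1$ and $T_2$. Thus $T_1$ contains a literal of every clause but never both $x$ and $\bar x$, and making its literals true satisfies $\varphi$.

Conversely, take a satisfying assignment. Form $T_1$ by joining $r_1$ to all true literals and each $u_C$ to one true literal of $C$. Form $T_2$ by joining $r_2$ to all false literals and each $v_x$ to the false one of $x,\bar x$. Let $T_j=\{r_j\}$ for $3\le j\le s$. These trees partition the vertices of $G$, and the solution has value $0$ by~\eqref{eq:w}.
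\end{proof}

This completes the proof of the main result. The chordal bipartite case follows at once, and now also for fixed $s$. Recall that a bipartite graph is \emph{chordal bipartite} if each of its cycles of length at least $6$ has a chord; every complete bipartite graph has this property.

\begin{corollary}\label{cor:bip}
Let $s\ge2$ be fixed or part of the input. The \pb{} with weights in $\{0,1\}$ is \NP-hard on complete bipartite graphs, and hence on chordal bipartite graphs. Unless $\mathbf P=\NP$, no polynomial-time algorithm approximates it on these instances within any finite ratio.
\end{corollary}
\begin{proof}
Add to $G$ all missing edges between literals and labelled vertices, with weight $1$ in every slot. The graph becomes complete bipartite, and the solutions of value $0$ do not change. An algorithm with a finite ratio must return such a solution whenever one exists.
\end{proof}

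The \NP-hardness does not depend on allowing zero weights. Every solution has exactly $|V|-s$ edges, so adding $1$ to all weights gives an instance with weights in $\{1,2\}$ and the same optimal solutions.

\section{Structured NP-hard cases when the number of time slots is not fixed}\label{sec:paths}
\citet{bb} solve the \pb{} on trees in polynomial time for fixed $s$, and ask what happens when $s$ is part of the input. On a path, each slot selects an interval, and the intervals must be disjoint. The following reduction is accordingly in the spirit of those for job interval selection \citep{nh,spieksma}.

Let $\varphi$ have clauses $C_1,C_2,\dots,C_m$. For each literal $\ell$ take a new path $P_\ell$ with $2m$ edges, and call its $(2i)$-th edge $e^i_\ell$. Link these $2n$ paths by $2n-1$ further edges into one path $P$, which has $N=2n(2m+1)$ vertices. Put $K=2mn+m$ and $s=N-K$, and note that $s-n-m=2m(n-1)+n>0$. We may therefore reserve one slot for each variable and one for each clause. In the slot of $x$, the edges of $P_x$ and $P_{\bar x}$ have weight $0$. In the slot of $C_i$, the edges $e^i_\ell$ with $\ell\in C_i$ have weight $0$. All other weights, including those of the unreserved slots, are $1$. Call this instance $I'$.

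\begin{proposition}\label{prop:paths}
The formula $\varphi$ is satisfiable if and only if $I'$ has a solution of value $0$. Consequently, when $s$ is part of the input, the \pb{} is \NP-hard on paths.
\end{proposition}
\begin{proof}
Every solution has $N-s=K$ edges. A tree of weight $0$ has at most $2m$ edges in the slot of a variable, at most one in the slot of a clause, and none in any other slot. These bounds sum to $K$, so a solution of value $0$ attains them all. The tree in the slot of $x$ is then $P_x$ or $P_{\bar x}$; declare the corresponding literal false and its negation true. The tree in the slot of $C_i$ is an edge $e^i_\ell$ with $\ell\in C_i$. As the trees are disjoint, $\ell$ is true.

Conversely, take a satisfying assignment. Give the slot of each variable the path of its false literal, and give the slot of each $C_i$ one edge $e^i_\ell$ with $\ell\in C_i$ true. These $n+m$ trees are vertex-disjoint and have $K$ edges in total. With the uncovered vertices they form a spanning forest having $N-K=s$ components. Placing one uncovered vertex in each unreserved slot thus gives a solution of value $0$.
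\end{proof}

\citet{bb} also remark that their first reduction applies to graph classes that are closed under appending leaves and on which the cardinality Steiner tree problem is \NP-complete. The hardness of the Steiner tree problem is not needed.

\begin{corollary}
When $s$ is part of the input, the \pb{} is \NP-hard on every class of graphs that is closed under appending leaves and contains a non-empty connected graph $H$.
\end{corollary}
\begin{proof}
Joining an end of $P$ to a vertex of $H$ gives a graph of the class. Add to $I'$ one slot in which the edges of $H$ have weight $0$, and let all other new weights be $1$. Every solution now has $K+|V(H)|-1$ edges. A tree of weight $0$ in the new slot has at most $|V(H)|-1$ edges, with equality for a spanning tree of $H$. The proof of Proposition~\ref{prop:paths} therefore applies, with such a spanning tree in the new slot.
\end{proof}

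The second question of \citet{bb} asks which graph families other than trees admit a polynomial-time algorithm, at least for fixed $s$. We do not settle it here, although for $s\ge2$ Corollary~\ref{cor:bip} excludes every family containing the complete bipartite graphs, unless $\mathbf P=\NP$.

\end{document}
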